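\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}
\newcommand{\up}{\texttt{up}}
\newcommand{\down}{\texttt{down}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\gP}{\mathcal P}
\newcommand{\gV}{\mathcal V}
\newcommand{\gL}{\mathcal L}
\newcommand{\sA}{\mathsf A}\newcommand{\sD}{\mathsf D}\newcommand{\sU}{\mathsf U}
\newcommand{\sE}{\mathsf E}\newcommand{\sF}{\mathsf F}\newcommand{\sG}{\mathsf G}
\newcommand{\sL}{\mathsf L}\newcommand{\sa}{\mathsf a}\newcommand{\sd}{\mathsf d}
\newcommand{\su}{\mathsf u}\newcommand{\err}{\mathfrak e}
\allowdisplaybreaks

\title{Policy Gradient Teaches Transformers\\ Depth-First Search Efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
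An agent searching a hidden tree must learn from a sparse reward when to descend and when to turn back. Yang, Huang, Liang and Chi proved that policy gradient on trees of depth one and two teaches a two-head transformer depth-first search (DFS). Their theorem needs exact gradients, a large branching factor $k$, a constant test depth $L$ and a failure probability $\eps\le\exp(-e^k)$, and it takes $O(k^L/\eps^{1.1})$ iterations at a fixed learning rate. We remove these restrictions by rescaling the token embeddings, keeping the model, the zero initialization, the training distributions and the trained matrices. For every $k\ge2$, every number $N$ of node identities and every $\eps$, the learned policy succeeds with probability $1-\eps$ on all full $k$-ary trees with at most $N$ nodes. A constant learning rate needs $\poly(N,\ln(1/\eps))/\eps$ iterations. Normalized steps need only $\poly(k,\ln(N/\eps))$, an exponential gain in both depth and accuracy. We also prove that a change is necessary: with orthonormal embeddings and a constant learning rate, the same curriculum needs $\exp(\Omega(N^{1/4}))$ iterations for each fixed $k\ge3$. Finally, with relabeling augmentation, $\poly(N)$ sampled episodes give a policy whose greedy decoding is exact DFS.
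\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many tasks given to language agents come down to finding a target in a tree that is revealed one move at a time \cite{yao}. The agent has to notice that a branch has failed, return, and choose a branch it has not tried. Reinforcement learning (RL) rewards none of these steps directly, so it is not obvious that gradient training will find them.

Yang, Huang, Liang and Chi \cite{yang} showed that it can. They train a two-head transformer by policy gradient, first on $k$-ary trees of depth one and then on trees of depth two. Their main result \cite[Theorem 5]{yang} states that after $O(k^L/(\eta\eps^{1.1}))$ iterations at learning rate $\eta$, the policy succeeds with probability $1-\eps$ on every full tree of depth at most $L$. To our knowledge this is the strongest training guarantee for the problem.

That theorem assumes orthonormal embeddings, exact gradients, $k$ above an unspecified constant, constant $L$, a vocabulary of $N=\poly(k)\ge k^5$ nodes, and $\ln(1/\eps)\ge e^k$. It therefore covers neither binary trees nor growing depth, and its iteration bound always exceeds $\exp(e^k)$. This leaves a basic question open:
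\begin{center}
\emph{Can policy gradient teach a transformer to search efficiently,\\ for every branching factor, depth and accuracy?}
\end{center}

\subsection{Our Contributions}

The answer depends on the relative speeds at which the weight matrices move. We control these speeds through one number $\rho$, the scale of the embeddings. The setting of \cite{yang} is $\rho=1$. Table~\ref{tab} compares the bounds.
\begin{itemize}
\item \textbf{Convergence and generalization for all parameters.} With $\rho=\poly(N,\ln(1/\eps))$ and one constant learning rate, policy gradient learns DFS in $\poly(N,\ln(1/\eps))/\eps$ iterations. This holds for all $k\ge2$ and $\eps\in(0,1)$. The test tree may have any depth that $N$ nodes allow.
\item \textbf{An exponential speed-up from normalized steps.} Normalizing the length of the same gradient step reduces the count to $\poly(k,\ln(N/\eps))$. For $N=k^{O(L)}$ this is $\poly(k,L,\ln(1/\eps))$.
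\item \textbf{A lower bound for orthonormal embeddings.} At $\rho=1$ and fixed $k\ge3$, constant steps need a number of iterations exponential in $N^{1/4}$, hence doubly exponential in $L$. Normalized steps still need $\Omega(N^{1/3})$.
\item \textbf{Learning from sampled episodes.} REINFORCE with relabeling augmentation needs $\poly(N)$ episodes. Without augmentation, quasi-polynomially many suffice for fixed $k$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & scale & steps & range & iterations\\
\midrule
\cite{yang} & $\rho=1$ & constant & large $k$, constant $L$, $\eps\le\exp(-e^k)$ & $O(k^L/(\eta\eps^{1.1}))$\\
Theorem~\ref{thm:main} & large $\rho$ & constant & all $k,L,\eps$ & $\poly(N,\ln(1/\eps))/\eps$\\
Theorem~\ref{thm:main} & large $\rho$ & normalized & all $k,L,\eps$ & $\poly(k,\ln(N/\eps))$\\
Theorem~\ref{thm:lower} & $\rho=1$ & constant & fixed $k\ge3$, $\eps=1/(4k)$ & at least $\exp(\Omega(N^{1/4}))$\\
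\bottomrule
\end{tabular}
\caption{Iteration bounds with exact gradients.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Transformers that search.} The environment, architecture and curriculum come from \cite{yang}. So do the description of DFS as the joint work of two heads and the reduction of the dynamics by symmetry. Our proofs do not use their convergence analysis. Ma and Sojoudi \cite{ma} prove that gradient flow learns DFS from supervised traces when the graph is given in the prompt. Kim et al.\ \cite{kim} construct transformers that implement search policies under bandit feedback.

\paragraph{Relative speeds of layers.} Separating time scales is an established way to analyze neural networks \cite{marion}. Outside RL, Vashisht and Ramaswamy \cite{vashisht} show that faster query--key learning sharpens attention, and Han and Ghoshdastidar \cite{han} show that attention can lag behind the output layer. Our rescaling applies this principle with three speeds, since we must also separate the two output matrices.

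\paragraph{Rates of policy gradient.} Mei et al.\ \cite{mei} showed that normalization gives linear convergence for tabular softmax policies, and we borrow that idea. Exponential lower bounds are known for specially built tabular problems \cite{li} and for transformers trained without easy examples \cite{ran}. Ours holds although easy examples are present. Its proof uses a comparator inequality familiar from logistic regression \cite{ji}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. In the proofs, $O(\cdot)$ hides absolute constants only. Norms of matrices are taken entrywise.

\section{Tree Search as a Reinforcement Learning Problem}

We recall the model of \cite{yang}.

\subsection{The search task}

A tree is \emph{full} if every node has $k$ ordered children or none. Its nodes carry distinct identities from $[N]$, and one leaf is the hidden goal. We assume only $N\ge k^2+k+1$. All full trees of depth at most $L$ are included once $N\ge(k^{L+1}-1)/(k-1)$.

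The agent starts at the root. At step $h$ it sees its node $n_h$ and a label $c_h$, which is $0$ at an internal node, $\times$ at a wrong leaf and $\checkmark$ at the goal. It then picks $a_h\in\{\down_1,\dots,\down_k,\up\}$. Reaching the goal ends the episode with reward $1$. Going up at the root, going down at a leaf, or repeating an action at the same node ends it with reward $0$. An episode thus has at most $2N$ steps. The state is the whole history, and $R(\pi;\Phi)$ is the success probability of a policy $\pi$ on a tree--goal pair $\Phi$.

The \emph{DFS actions} at a state are the moves to untried children if there are any, and $\up$ otherwise. An agent that takes only DFS actions finds the goal.

\subsection{The transformer policy}

The columns of $U$, $V$ and $Z$ embed the nodes, actions and labels. Nodes and actions each have a filler symbol $0$, and $n_0=a_0=0$. The attention matrices $B,C$ and the output matrices $P,Q$ act through the \emph{induced matrices}
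\[
A_B=U^\top BU,\qquad A_C=Z^\top CZ,\qquad A_P=PV,\qquad A_Q=QZ .
\]
With $\theta=\{B,C,P,Q\}$, the policy $\pi_\theta$ at step $h$ is the softmax of the logit vector
\begin{equation}\label{eq:model}
\phi=\frac{\sum_{i\le h}e^{A_B(n_{i-1},n_h)}A_P(:,a_{i-1})}{\sum_{i\le h}e^{A_B(n_{i-1},n_h)}}
+\frac{\sum_{i\le h}e^{A_C(c_i,c_h)}A_Q(:,c_i)}{\sum_{i\le h}e^{A_C(c_i,c_h)}} .
\end{equation}
Head~1, the first term, reads past actions. Head~2 reads labels. As in \cite{yang}, the $\up$ row of $P$ is held at zero.

\section{Training Dynamics and Generalization}

\subsection{Training Environment and Step Sizes}

\paragraph{Training distribution.} Under $\gP_l$ the tree is perfect of depth $l$, the identities are uniformly random, and the goal is a uniformly random leaf. The objective is $J(\theta)=\mathbb E_{\Phi\sim\gP_l}R(\pi_\theta;\Phi)$.

\paragraph{Policy gradient.} All matrices start at zero, and $\theta^{(t+1)}=\theta^{(t)}+\eta_t\nabla J(\theta^{(t)})$.

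\begin{asmp}[scaled orthogonal embeddings]\label{asmp}
$U^\top U=\rho^2I$, $Z^\top Z=\rho^2I$ and $V^\top V=\rho^{-2}I$.
\end{asmp}

By the chain rule, $(A_B,A_C,A_Q,A_P)$ then follow their own gradients with learning rates
\begin{equation}\label{eq:rates}
(\rho^4,\ \rho^4,\ \rho^2,\ \rho^{-2})\cdot\eta_t .
\end{equation}
Our results therefore apply equally to orthonormal embeddings with these four learning rates.

\subsection{Depth-wise Curriculum Training}

Put $\ell=\ln(\rho/\eps)$. We use the two stages of \cite{yang}, but end each at a preset \emph{budget}, so the success rate need not be monitored.
\begin{enumerate}
\item[(i)] For $t<T_1$, train $B,C,P,Q$ jointly on $\gP_1$ until the step sizes sum to $\rho^3/\eps$.
\item[(ii)] For $T_1\le t<T_2$, train $P$ on $\gP_2$ until the step sizes of this stage sum to $(k\ell)^{C_1}\rho^7/\eps$, where $C_1$ is an absolute constant.
\end{enumerate}
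Let $G_t$ be the largest change that a step of size one would cause in an entry of an induced matrix. Given $\eta\in(0,\infty]$, we take
\begin{equation}\label{eq:step}
\eta_t=\min\{\eta,\ 1/G_t,\ \text{remaining budget of the stage}\}.
\end{equation}
For $\eta\le\rho^{-5}$ we prove that the middle term is never active, so this is plain policy gradient with a constant learning rate. For $\eta=\infty$ it is normalized policy gradient.

\paragraph{Theoretical guarantees.} The formal version of our main result is Theorem~\ref{thm:formal} in Appendix~\ref{app:main}.

\begin{thm}[convergence and depth generalization, informal]\label{thm:main}
Let $k\ge2$, $N\ge k^2+k+1$ and $\eps\in(0,1)$. Let Assumption~\ref{asmp} hold with $\rho=(N\ln(e/\eps))^{C_0}$, where $C_0$ is an absolute constant. Then the trained policy satisfies $R(\pi^{(T_2)};\Phi)\ge1-\eps$ for every full $k$-ary tree with at most $N$ nodes and every goal. Moreover,
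\[
T_2\le\frac{\poly(N,\ln(1/\eps))}{\eps}\quad\text{if }\eta=\rho^{-5},
\qquad\qquad
T_2\le\poly\big(k,\ln(N/\eps)\big)\quad\text{if }\eta=\infty .
\]
\end{thm}

In the range treated in \cite{yang}, the first bound is $\eps^{-1}\ln^{O(1)}(1/\eps)$ and the second is $\ln^{O(1)}(1/\eps)$. Both improve on $\eps^{-1.1}$.

The rates \eqref{eq:rates} make the skills appear in a convenient order. Head~2 learns to descend at the root and to leave a wrong leaf while $P$ is still nearly zero. The errors left for $P$ to correct are then repeated actions, so $P$ grows in essentially one direction. Before it grows large, $B$ learns to attend to the actions taken at the current node, or to the filler if there are none. This attention is sharp enough for histories of length $2N$. The second stage adds backtracking from exhausted nodes.

\paragraph{Orthonormal embeddings are slow.} Neither bound of Theorem~\ref{thm:main} holds at $\rho=1$. The following is proved in Appendix~\ref{app:lower}.

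\begin{thm}[lower bound]\label{thm:lower}
Let $\rho=1$ and $k\ge3$. Run stage (i) for $T_1$ iterations, and stage (ii) for any number of steps of any sizes, with exact gradients. Suppose the final policy succeeds with probability at least $1-\frac1{4k}$ for every full tree of depth at most $2$ and every goal. Then, for an absolute constant $c>0$:
\begin{enumerate}
\item[(a)] if stage (i) uses a constant step $\eta\le1/4$, then $\eta T_1\ge\exp\big(c(N/k^7)^{1/4}\big)-e$;
\item[(b)] if stage (i) uses any steps $\eta_t\le1/G_t$, then $T_1\ge c(N/k^4)^{1/3}-1$.
\end{enumerate}
\end{thm}

This is consistent with \cite[Theorem 5]{yang} as stated. A remark after that theorem treats the condition $\ln(1/\eps)\ge e^k$ as harmless, but part (a) shows that the theorem fails without it. Indeed, $N=k^{11}$ and $\eps=1/(4k)$ already force $\eta T_1\ge e^{\Omega(k)}$.

\section{Extension to Sampled Episodes}

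The REINFORCE estimate \cite{williams} is the average, over $n$ fresh episodes, of the reward times $\sum_h\nabla\ln\pi_\theta(a_h\mid\text{history})$. Its \emph{augmented} version also averages each episode over all permutations of the node identities and of the symbols $\down_1,\dots,\down_k$. This needs no further interaction, since it only averages the gradient entries within each orbit. It leaves exact gradients unchanged along the training path.

\begin{thm}[sample complexity]\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, let $\overline T$ be the iteration bound \eqref{eq:T} and let $\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, training ends within $\overline T$ iterations, the policy has $R\ge1-\eps$ on every full tree with at most $N$ nodes, and its most likely action is always a DFS action.
\begin{enumerate}
\item[(a)] The augmented estimate is used with rule \eqref{eq:step} and $n\ge\rho^{13}\eps^{-2}\ln(\overline T/\delta)$.
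\item[(b)] The plain estimate is used with the step sizes of the exact run for $\eta=\infty$, and $n\ge\exp((k\ell)^{C_3})\ln(e/\delta)$ for an absolute constant $C_3$.
\end{enumerate}
\end{thm}

Taking $\eps=1/2$ and $\eta=\infty$ in (a), we see that $N^{O(1)}\ln(e/\delta)$ episodes give a transformer that never fails under greedy decoding. The proof is in Appendix~\ref{app:sample}.

\section{Conclusion}

The scale of the embeddings decides whether this curriculum teaches DFS in polynomially or exponentially many constant-size steps. At a suitable scale it works for every branching factor, depth and accuracy, and it tolerates sampling. Our polynomial exponents are large and not optimized. We keep the curriculum and the freezing of $B,C,Q$ in the second stage. Removing these, obtaining polynomial sample complexity without augmentation, and proving convergence to the ranked DFS policy of \cite{yang} remain open.

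\appendix

\section{Proof of Convergence and Generalization}\label{app:main}

\subsection{Formal Statement of Theorem~\ref{thm:main}}

\begin{thm}\label{thm:formal}
There are absolute constants $C_0,C_1,C_2$ with the following property. Let $k\ge2$, $N\ge k^2+k+1$, $\eps\in(0,1)$ and $\eta\in(0,\infty]$. Let Assumption~\ref{asmp} hold with $\rho\ge(N\ln(e/\eps))^{C_0}$, and run the curriculum with rule \eqref{eq:step}. Then
\begin{equation}\label{eq:T}
T_2\le\overline T:=(k\ell)^{C_2}\Big(1+\frac{\rho^7}{\eta\eps}\Big).
\end{equation}
If $\eta\le\rho^{-5}$, then $\eta_t=\eta$ except possibly at the last step of each stage. After training, at every non-terminal state of every full tree with at most $N$ nodes, the logit of each DFS action exceeds that of each non-DFS action by at least $\ln(\rho^4/\eps)-1$. In particular, $R(\pi^{(T_2)};\Phi)\ge1-\eps$ for all such trees and all goals.
\end{thm}

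\subsection{Proof of Theorem~\ref{thm:formal}}

\paragraph{Notation.} The letter $K$ stands for $(k\ell)^C$, where the absolute constant $C$ may change between occurrences. We write $a\asymp b$ if $a\le Kb$ and $b\le Ka$. No $K$ depends on $C_0$ or on time, and none depends on $C_1$ before $C_1$ is fixed in Appendix~\ref{app:stage2}. We choose $C_0$ last. Since $\ell\le2\ln\rho\cdot\ln(e/\eps)$, we can take it so large that every $K$ below satisfies
\begin{equation}\label{eq:K}
NK\le\rho^{0.001}.
\end{equation}
A sequence is \emph{almost increasing} if $z_t\ge z_s-1$ whenever $s\le t$. Time indices are dropped where they are clear.

\paragraph{Coordinates.} We identify $\theta$ with its induced matrices. Call it \emph{symmetric} if three conditions hold: it is invariant under permutations of $[N]$ and of the down actions; the columns of $A_B,A_C,A_Q$ sum to zero; and column $0$ of $A_B$ and all entries indexed by $\checkmark$ vanish. The symmetric parameters form a linear space with the following ten coordinates, where $m\ne n$ lie in $[N]$ and $i,j\in[k]$:
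\begin{gather*}
\beta=A_B(n,n)-A_B(m,n),\qquad \gamma=A_B(0,n)-A_B(m,n),\\
\kappa_0=A_C(0,0)-A_C(\times,0),\qquad \kappa_\times=A_C(\times,\times)-A_C(0,\times),\\
A_P(i,j)=w_d-\alpha(\mathbf 1\{i=j\}-1/k),\qquad A_P(i,0)=w_0,\qquad A_P(i,\up)=w_u,\\
q_0=A_Q(i,0)-A_Q(\up,0),\qquad q_\times=A_Q(\up,\times)-A_Q(i,\times).
\end{gather*}
Put $\xi=\beta-\gamma$, $\Delta=q_0+q_\times$ and $w=(w_0,w_d,w_u)$. By \eqref{eq:step}, one step changes each coordinate, and also $\xi$, by at most $2$.

Let $x_0,x_i,x_u$ be the attention of head~1 on the filler, on $\down_i$ and on $\up$, and let $x_d=\sum_{i\in[k]}x_i$. Let $y_0,y_\times$ be the attention of head~2 on the two labels. By \eqref{eq:model},
\begin{equation}\label{eq:g}
g_i:=\phi(\down_i)-\phi(\up)=-\alpha(x_i-x_d/k)+w_0x_0+w_dx_d+w_ux_u+q_0y_0-q_\times y_\times .
\end{equation}

\paragraph{Gradient computation.} A depth-1 tree has two kinds of states.

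At \emph{root state} $j\in\{0,\dots,k-1\}$, the agent has tried $j$ children. Each tried action receives attention $r_j=(e^{-\xi}+j+je^{-\beta})^{-1}$, and
\[
x_{0,j}=e^{-\xi}r_j,\qquad x_{u,j}=je^{-\beta}r_j,\qquad y_{\times,j}=1-y_{0,j}=\frac{j}{j+(j+1)e^{\kappa_0}} .
\]
Let $\pi_j$, $f_j$ and $p_j$ be the probabilities of choosing an untried child, a tried child and $\up$. Then $f_j=\frac{j}{k-j}e^{-\alpha r_j}\pi_j$.

At \emph{leaf state} $j\in[k-1]$, the agent is at its $j$-th wrong leaf. Each non-filler position receives attention $\chi_j=(e^\gamma+2j-1)^{-1}$, and $y_0=\bar y:=(1+e^{\kappa_\times})^{-1}$. Let $\lambda_j$ be the probability of going down, and put $\lambda_0=0$.

Given weights $W_0,\dots,W_{k-1}$, define
\begin{gather*}
\sa_j=W_j(f_j+jp_j/k),\qquad \sd_j=W_jp_j,\qquad \su_j=W_j\lambda_j,\qquad
\psi_j=\frac{j(k-j)(1-e^{-\alpha\chi_j})}{k(k-j+je^{-\alpha\chi_j})},\\
\sA=\sum_{j\ge1}\sa_jr_j,\qquad \sD=\sum_{j\ge0}\sd_j,\qquad \sU=\sum_{j\ge1}\su_j,\qquad \sE=\sum_{j\ge1}\sd_jy_{\times,j}+\bar y\,\sU,\\
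\sF=\alpha\sum_{j\ge1}\sa_jr_jx_{0,j},\qquad \sG=\alpha\sum_{j\ge1}\sa_jr_jx_{u,j},\qquad \sL=\alpha\sum_{j\ge1}\su_j\psi_j\chi_j^2e^\gamma .
\end{gather*}

\begin{lm}[updates and depth-1 gradients]\label{lm:grad}
The iterates are symmetric. Put $\tau_t=\rho^2\eta_t$, $\mu=\rho^2/N$ and $\nu=1/(N-1)$, and write $\partial_z=\partial J/\partial z$ and $\delta z=(z^{(t+1)}-z^{(t)})/\tau_t$. The coordinates being trained obey
\begin{gather*}
\delta\alpha=\frac{\partial_\alpha}{(k-1)\rho^4},\qquad \delta w_d=\frac{\partial_{w_d}}{k^2\rho^4},\qquad \delta w_0=\frac{\partial_{w_0}}{k\rho^4},\qquad \delta w_u=\frac{\partial_{w_u}}{k\rho^4},\\
\delta q_c=(1+1/k)\partial_{q_c},\qquad \delta\kappa_c=2\rho^2\partial_{\kappa_c}\qquad(c\in\{0,\times\}),\\
\delta\beta=\mu\partial_\beta+\mu\nu(\partial_\beta+\partial_\gamma),\qquad \delta\gamma=\mu\partial_\gamma+\mu\nu(\partial_\beta+\partial_\gamma).
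\end{gather*}
On $\gP_1$, for each coordinate $z$,
\begin{equation}\label{eq:W}
\partial_z=\sum_{j=0}^{k-1}W_j\frac{\partial}{\partial z}\ln\big(\pi_j(1-\lambda_j)\big)
\end{equation}
with $W_j=W_j^\star:=\frac1k\sum_{m=j}^{k-1}\prod_{i=0}^{m}\pi_i(1-\lambda_i)$. For any nonnegative weights, \eqref{eq:W} gives
\begin{gather*}
\partial_\alpha=\sA-\sum_j\su_j\psi_j\chi_j,\qquad \|\partial_w\|_\infty\le\sD+\sU,\qquad \partial_{q_0}=\sD-\sE,\qquad \partial_{q_\times}=\sU-\sE,\\
\partial_{\kappa_0}=\Delta\sum_j\sd_jy_{0,j}y_{\times,j},\qquad \partial_{\kappa_\times}=\Delta\,\bar y(1-\bar y)\sU,\\
\partial_\beta=\sF+\sG+O(\|w\|_\infty\sD),\qquad \partial_\gamma=\sL-\sF+O(\|w\|_\infty(\sD+\sU)).
\end{gather*}
\end{lm}

To cover sampling as well, we prove Theorem~\ref{thm:formal} for any \emph{accurate} update directions. A direction is accurate if it is symmetric and its components $\partial_z$ satisfy the following.
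\begin{itemize}
\item In stage (i), they are given by \eqref{eq:W} with some $W_j\in[0,1]$ such that $W_j\ge W_j^\star-1/\rho$.
\item In stage (ii), they are within $\eps\rho^{-6}$ of the true derivatives.
\end{itemize}
Exact gradients are accurate. Each stage ends after finitely many steps: entries are at most $t$ after $t$ steps, so $G_t$ grows at most linearly in $t$, and $\sum_t\min\{\eta,1/G_t\}$ diverges.

\begin{lm}[depth-1 training]\label{lm:stage1}
At time $T_1$,
\[
\min\{e^\xi,e^\gamma,e^{\kappa_0},e^{\kappa_\times}\}\ge\rho^{0.98},\qquad e^{q_0}\asymp e^{q_\times}\asymp\rho^5/\eps,\qquad \alpha/k\ge0.49\ln\rho,\qquad \|w\|_\infty\le1 .
\]
Each coordinate has total variation at most $K$ during stage (i).
\end{lm}

For the second stage, define the margins
\[
X=\alpha/k+w_d+q_0,\qquad Y=-w_d-q_0,\qquad X_0=q_0+w_0,\qquad Y_0=q_\times-w_0 .
\]
Note that $X+Y=\alpha/k$.

\begin{lm}[depth-2 training]\label{lm:stage2}
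For a suitable $C_1$, we have $\min\{X,Y,X_0,Y_0\}\ge\ln(\rho^4/\eps)$ at time $T_2$. Each coordinate has total variation at most $K$ during stage (ii).
\end{lm}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{Generalization.} Consider any non-terminal state of any tree, at a time $t\ge T_1$. A node cannot be re-entered after the agent leaves it upward. So the positions with $n_{i-1}=n_h$ carry exactly the down actions tried at the current node, once each. If there are none, head~1 puts mass at most $2Ne^{-\gamma}$ outside the filler. Otherwise it weights them equally and puts mass at most $e^{-\xi}+2Ne^{-\beta}$ elsewhere. Head~2 puts mass at most $2Ne^{-\min\{\kappa_0,\kappa_\times\}}$ outside the current label.

By Lemma~\ref{lm:stage1} and \eqref{eq:K}, $x$ and $y$ are therefore within $\rho^{-0.9}$ in $\ell_1$ of the vectors obtained by removing this stray mass and renormalizing. Substituting those vectors in \eqref{eq:g} gives the \emph{ideal logits}
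\begin{equation}\label{eq:ideal}
g_i^\circ=\begin{cases}
-Y_0&\text{at a wrong leaf},\\
X_0&\text{at a \emph{new} internal node (no child tried)},\\
X-(\alpha/j)\mathbf 1\{i\text{ tried}\}&\text{at a \emph{partial} node ($j\in[k-1]$ children tried)},\\
-Y&\text{at an \emph{exhausted} node ($k$ children tried)}.
\end{cases}
\end{equation}
By the total variation bounds, all coordinates stay at most $K$ in absolute value. Hence $|g_i-g_i^\circ|\le1/2$. At time $T_2$ we have $\alpha/j\ge X+Y$, so Lemma~\ref{lm:stage2} gives the claimed logit gap. The probability of any non-DFS action in $2N$ steps is then at most $2Nke\,\eps\rho^{-4}\le\eps$.

\paragraph{Number of iterations.} A step with $\eta_t=1/G_t$ changes some entry by exactly $1$. Each entry is a linear combination of the coordinates with coefficients at most $1$ in absolute value, so there are at most $K$ such steps. At most $K\rho^7/(\eta\eps)$ steps have $\eta_t=\eta$, and two steps finish a budget. This proves \eqref{eq:T}. Finally, all components $\partial_z$ are at most $K$ in absolute value, so $G_t\le K\rho^4<\rho^5$. Thus $1/G_t$ is never the minimum in \eqref{eq:step} when $\eta\le\rho^{-5}$. \qed

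\subsection{Proof of Key Lemmas}\label{app:lemmas}

We use the following observation repeatedly. It needs only bounded increments, which is why one proof covers all values of $\eta$.

\begin{lm}[barrier]\label{lm:barrier}
Let $z_{t+1}=z_t+b_t+e_t$ for $t_0\le t<T$, with $|z_{t+1}-z_t|\le2$ and $\sum_t|e_t|\le1$. Let $\bar z\ge z_{t_0}$ satisfy $\sum_{t:\,z_t>\bar z}\max\{b_t,0\}\le1$. Then $z_t\le\bar z+4$ for $t_0\le t\le T$.
\end{lm}
\begin{proof}
Let $s\le t$ be the last time with $z_s\le\bar z$. The step from $s$ adds at most $2$, and the later steps before $t$ add at most $2$ in total.
\end{proof}
Applied to $-z$, the lemma gives lower bounds.

\subsubsection{Proof of Lemma~\ref{lm:grad}}

The objective is invariant under the permutations, so its gradient at an invariant point is invariant. Shifting a column of $A_B$, $A_C$ or $A_Q$ by a constant does not change the policy, and the entries required to vanish are never read. Hence the gradient at a symmetric point is symmetric.

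We now use \eqref{eq:rates}. The matrices multiplying $\alpha,w_d,w_0,w_u$ in $A_P$ are orthogonal, with squared norms $k-1,k^2,k,k$. The gradient entries at $A_Q(i,0)$ and $A_Q(\up,0)$ are $\partial_{q_0}/k$ and $-\partial_{q_0}$, and column $\times$ is analogous. The gradient entries of $A_C$ are $\pm\partial_{\kappa_c}$. Those at $A_B(n,n)$, $A_B(0,n)$ and $A_B(m,n)$ are $\partial_\beta/N$, $\partial_\gamma/N$ and $-\nu(\partial_\beta+\partial_\gamma)/N$. This gives the updates.

On $\gP_1$, the agent succeeds after exactly $m$ wrong leaves with probability $\frac1k\prod_{i\le m}\pi_i(1-\lambda_i)$. Summing over $m$ and differentiating gives \eqref{eq:W}. Let $\bar g$ be the sum of the last five terms of \eqref{eq:g}, evaluated at the state in question. At root state $j$, an untried child has $g_i=j\alpha r_j/k+\bar g$, and a tried child has $\alpha r_j$ less. At leaf state $j$, given that the agent goes down, it picks a previously used action with probability $j/k-\psi_j$. Differentiating the softmax therefore gives
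\[
\nabla\ln\pi_j=(f_j+jp_j/k)\nabla(\alpha r_j)+p_j\nabla\bar g,\qquad
\nabla\ln(1-\lambda_j)=-\lambda_j\big(\psi_j\nabla(\alpha\chi_j)+\nabla\bar g\big).
\]
The stated formulas follow from $\partial r_j/\partial\beta=r_j(x_{0,j}+x_{u,j})$, $\partial r_j/\partial\gamma=-r_jx_{0,j}$ and $\partial\chi_j/\partial\gamma=-\chi_j^2e^\gamma$. \qed

\subsubsection{Proof of Lemma~\ref{lm:stage1}}\label{app:stage1}

Let $S_t=\sum_{s<t}\tau_s$, so that $S_{T_1}=\rho^5/\eps$. By accuracy and \eqref{eq:K}, any bound $W_j^\star\ge1/K$ implies $W_j\ge1/K$.

\paragraph{Step 1: the attention of head 2 sharpens first.} If $\kappa_0,\kappa_\times\ge0$, then $y_{\times,j}\le1/2$ and $\bar y\le1/2$, so
\begin{equation}\label{eq:Delta}
\delta\Delta=(1+1/k)(\sD+\sU-2\sE)\ge\sd_0 .
\end{equation}
If $\Delta\ge0$, then $\delta\kappa_0,\delta\kappa_\times\ge0$. By induction, $\Delta,\kappa_0,\kappa_\times$ are nonnegative and nondecreasing. This holds for every $\rho$ and all step sizes.

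Let $t_1$ be the first time with $S_t\ge1/k$, and $t_2$ the first with $S_t\ge S_{t_1}+1/k$. Apart from two steps, the steps before $t_2$ have total length less than $2/k$. The derivatives in $\alpha,w,q_0,q_\times$ are at most $2k$ in absolute value, so these coordinates stay in $[-10,10]$ up to $t_2$. During this period every action has probability at least $1/K$, whence $W_0,W_1,\sd_0,\sd_1,\su_1\ge1/K$.

Now \eqref{eq:Delta} gives $20\ge\Delta^{(t)}\ge S_t/K$. So $t_2$ is reached before the budget ends, and $S_{t_2}\le K$. By Lemma~\ref{lm:grad},
\begin{equation}\label{eq:burn}
|\alpha|,\|w\|_\infty\le K\rho^{-4}\quad\text{and}\quad|\beta|,|\gamma|\le K\rho^{-2}\qquad(t\le t_2).
\end{equation}
For $t_1\le t<t_2$ we have $\Delta\ge1/K$, so $\delta\kappa_c\ge\rho^2e^{-\kappa_c}/K$. By convexity, $e^{\kappa_c}$ grows by at least $\rho^2\tau_t/K$ in each such step. Therefore
\begin{equation}\label{eq:kappa}
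e^{\kappa_0},e^{\kappa_\times}\ge\rho^2/K,\qquad \sE\le K\rho^{-2}(\sD+\sU),\qquad \delta\Delta\ge(\sD+\sU)/2\qquad(t\ge t_2).
\end{equation}
Since $\Delta$ changes by at most $4$ per step and $S_{t_2}\le K$, we have $\tau_t\sU\le K$ for all $t<T_1$. For $\alpha\ge0$,
\begin{equation}\label{eq:psi}
(1-e^{-\alpha\chi_j})/(2k)\le\psi_j\le\min\{1,\alpha\chi_j\}.
\end{equation}
Hence $\alpha^{(t+1)}\ge(1-\rho^{-4}\tau_t\sU)\alpha^{(t)}$ whenever $\alpha^{(t)}\ge0$. So $\alpha\ge0$ throughout the stage, and $\sF,\sG,\sL\ge0$.

The rest of the proof is an induction on $T\in(t_2,T_1]$.
\begin{center}
\textbf{Induction Hypothesis I:} for all $t<T$, \quad $\Delta\le12\ell$, \quad $\min\{\beta,\xi\}\ge-10$, \quad $\alpha\chi_1\le10$.
\end{center}
These conditions hold up to $t_2$, by \eqref{eq:burn} and $\Delta\le20$. We show that they hold at $T$. Unless a range is given, sums over time run over $t<T$.

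\paragraph{Step 2: the output matrices.} By \eqref{eq:kappa} and the hypothesis,
\begin{equation}\label{eq:DU}
\sum\tau_t(\sD+\sU)\le K,\qquad\text{and hence}\qquad\|w\|_\infty\le K\rho^{-4}\quad(t\le T).
\end{equation}
Also $\sum_{t_2\le t<T}\tau_t\sE\le K\rho^{-2}$. So $q_0$ and $q_\times$ are almost increasing on $[t_2,T]$, and both are at least $-11$.

Fix $t\in[t_2,T)$. At a root state, an untried child has $g_i\ge q_0-1$ and is at least as likely as a tried one. At root state $0$ we have $|g_i-q_0|\le1$. At a leaf state $|g_i+q_\times|\le11$, because $\alpha\chi_j\le10$. Thus $\pi_j\ge1/K$ and $1-\lambda_j\ge1/K$ for all $j$, which gives $W_0,W_1\ge1/K$. It follows that
\begin{equation}\label{eq:prob}
p_j\le Ke^{-q_0},\qquad \sD\asymp e^{-q_0},\qquad \sU\asymp\su_1\asymp\lambda_j\asymp e^{-q_\times}\quad(j\ge1).
\end{equation}
The hypothesis also gives $r_j\ge1/K$ for $j\ge1$. By the formula for $f_1$,
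\begin{equation}\label{eq:a1}
\sA\ge\sa_1r_1\ge1/K\qquad\text{whenever }\alpha\le10 .
\end{equation}

We claim that
\begin{equation}\label{eq:q}
e^{q_0^{(t)}}\asymp e^{q_\times^{(t)}}\asymp S_t\qquad(t_2\le t\le T).
\end{equation}
Since $\delta q_c\le Ke^{-q_c}$, the upper bounds follow from Lemma~\ref{lm:barrier} on $[t_2,t]$ with threshold $\ln(KS_t)$. For the lower bounds, \eqref{eq:DU}, \eqref{eq:prob} and almost monotonicity give $(S_t-S_{t_2})e^{-q_c^{(t)}}\le K$. Also $S_{t_2}e^{-q_c^{(t)}}\le K$, which proves the claim. In particular $q_c^{(T)}\le6\ell$, so the first condition holds at $T$.

By \eqref{eq:psi} and \eqref{eq:DU},
\begin{equation}\label{eq:alpha}
0\le\frac1{(k-1)\rho^4}\sum_{s<t}\tau_s\sA^{(s)}-\alpha^{(t)}\le K\rho^{-4}\qquad(t\le T).
\end{equation}
So $\alpha$ is almost increasing. Since $\sA\le k-1$, we also have $\delta\alpha\le\rho^{-4}$ and $\alpha^{(t)}\le\rho^{-4}S_t$. Next, $\sA\le k^2e^{-\alpha/K}+\sD$. The steps with $\alpha>2K\ell$ therefore raise $\alpha$ by at most $(\rho/\eps)k^2e^{-2\ell}+K\rho^{-4}\le1$ in total. Lemma~\ref{lm:barrier} and \eqref{eq:alpha} give
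\begin{equation}\label{eq:A}
\alpha^{(t)}\le K\quad(t\le T),\qquad\sum\tau_t\sA\le K\rho^4 .
\end{equation}

\paragraph{Step 3: bounds on the attention of head 1.} By Lemma~\ref{lm:grad},
\begin{equation}\label{eq:att}
\delta\beta=\mu\big(\sF+\sG+\nu(\sG+\sL)\big),\quad
\delta\gamma=\mu\big(\sL-\sF+\nu(\sG+\sL)\big),\quad
\delta\xi=\mu(2\sF+\sG-\sL),
\end{equation}
up to the terms involving $w$. By \eqref{eq:DU}, the absolute contributions of those terms sum to at most $K\rho^{-2}\le1$. They serve as the errors $e_t$ in Lemma~\ref{lm:barrier}. In particular, $\beta$ is almost increasing and $\beta\ge-1$. The definitions give
\[
e^{-\gamma}\sF\le\sG\le ke^{-\gamma}\sF,\qquad \sF\le\alpha\sA e^{-\xi},\qquad \sG\le\alpha\sA e^{-\beta},\qquad \sL\le\alpha\sU e^{-\gamma}.
\]
We apply Lemma~\ref{lm:barrier} four times on $[0,T]$, using \eqref{eq:DU} and \eqref{eq:A}.
\begin{enumerate}
\item[(a)] If $e^\gamma\ge k$, then $\sG\le\sF$, so $\delta\gamma\le K\rho^2\sU e^{-\gamma}$. Hence $e^\gamma\le K\rho^2\le\rho^3$.
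\item[(b)] Let $I_t=\mu\sum_{s<t}\tau_s(\sF+\sG)$. Up to the same errors, $I_t$ is the diagonal entry of $A_B$, so its increments are at most $2$. Also $\beta\ge I_t-1$. If $I_t>10\ln\rho+1$, then $\beta,\xi\ge7\ln\rho$ by (a), and $\sF+\sG\le K\sA\rho^{-7}$. Such steps add at most $K\rho^{2+4-7}\le1$ in total. Hence $I_T\le K$. Since $\gamma^{(T)}\ge\mu\sum\tau_t\sL-I_T-1$, (a) now gives
\begin{equation}\label{eq:force}
\mu\sum\tau_t(\sF+\sG+\sL)\le K .
\end{equation}
\item[(c)] We have $-\delta\gamma\le\mu\sF\le e^\gamma\mu\sG$. By \eqref{eq:force}, $e^\gamma\ge1/K$.
\item[(d)] By (c), $\delta\xi\le K\rho^2\sA e^{-\xi}$. Hence $e^\xi\le K\rho^6\le\rho^{6.01}$.
\end{enumerate}

\paragraph{Step 4: closing the induction.} \emph{Case 1: $\alpha^{(t)}<8$ for all $t\le T$.} Only $\xi^{(T)}\ge-10$ remains to be shown. Let $t\in[t_2,T)$ and $\xi\le0$. Then $x_{0,1}\ge r_1\ge1/K$, so $\sF\ge\alpha/K$ by \eqref{eq:a1}. On the other hand, \eqref{eq:psi}, \eqref{eq:prob} and \eqref{eq:q} give
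\[
\sL\le\alpha^2\sU\le\alpha\cdot\rho^{-4}S_t\cdot K/S_t\le\sF .
\]
So the drift of $\xi$ in \eqref{eq:att} is nonnegative. Lemma~\ref{lm:barrier} and \eqref{eq:burn} give $\xi^{(T)}\ge-5$. In this case \eqref{eq:a1} and \eqref{eq:alpha} also give $S_T\le K\rho^4$, so $T<T_1$.

\emph{Case 2: there is a first time $t_3\le T$ with $\alpha^{(t_3)}\ge8$.} Then $\alpha^{(t_3)}\le10$, and $S_{t_3}\le K\rho^4$ by \eqref{eq:a1} and \eqref{eq:alpha}. Let $s<t_3$ be the last time with $\alpha<1$. By \eqref{eq:burn}, $s\ge t_2$. The steps $s<t<t_3$ raise $\alpha$ by at least $5$, so their total length is at least $5\rho^4$. By \eqref{eq:force}, one of them has
\[
\sF+\sL\le KN\rho^{-6}.
\]
At that step $1\le\alpha<8$. So \eqref{eq:a1} gives $\sF\ge\sa_1r_1^2e^{-\xi}\ge e^{-\xi}/K$. Moreover $\su_1\ge\rho^{-4}/K$ by \eqref{eq:prob} and \eqref{eq:q}, and $\chi_1\ge e^{-\gamma}/K$ by (c). With \eqref{eq:psi},
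\[
\sL\ge\su_1\chi_1^3e^\gamma/K\ge\rho^{-4}e^{-2\gamma}/K .
\]
Thus $e^\xi\ge\rho^6/(KN)$ and $e^{2\gamma}\ge\rho^2/(KN)$ at that step. Since $\beta=\xi+\gamma$ is almost increasing, $e^\beta\ge\rho^{6.99}$ on $[t_3,T]$. The upper bounds (a) and (d) now give the lower bounds
\begin{equation}\label{eq:sharp}
e^\gamma=e^{\beta-\xi}\ge\rho^{0.98},\qquad e^\xi=e^{\beta-\gamma}\ge\rho^{3.99}\qquad(t_3\le t\le T).
\end{equation}
Together with $\alpha\le K$, this proves the remaining conditions at $T$.

\paragraph{Step 5: the end of the stage.} All the estimates now hold with $T=T_1$, and Case~2 applies. For $t\ge t_3$ we have $S_t\ge8\rho^4$, so $p_j,\lambda_j\le K\rho^{-4}$. Let $j$ be the least index with $f_j>1/(2k)$, or $k-1$ if there is none. The earlier error probabilities sum to at most $3/4$, so $W_j^\star\ge\pi_j/(4k)\ge1/K$. Since $r_{k-1}\le1/(k-1)$, in either case $f_j\ge e^{-\alpha/(k-1)}/K$. Hence $\sA\ge e^{-\alpha/(k-1)}/K$ for $t_3\le t<T_1$.

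These steps have total length at least $\rho^5/2$, and $\alpha$ is almost increasing. So \eqref{eq:A} gives $\alpha^{(T_1)}\ge(k-1)\ln(\rho/K)\ge0.49k\ln\rho$. The other claims at $T_1$ are \eqref{eq:kappa}, \eqref{eq:DU}, \eqref{eq:q} and \eqref{eq:sharp}.

The total variations of $q_0,q_\times,w,\alpha,\beta,\gamma$ are at most $K$ by \eqref{eq:DU}, \eqref{eq:A} and \eqref{eq:force}. Finally, $\kappa_c$ is nondecreasing and $\delta\kappa_c\le K\rho^2(\sD+\sU)e^{-\kappa_c}$. Lemma~\ref{lm:barrier} gives $\kappa_c\le3\ln\rho$. \qed

\subsubsection{Proof of Lemma~\ref{lm:stage2}}\label{app:stage2}

Measure time by $\sigma_t=\rho^{-2}\eta_t$, and write $\dot z=(z^{(t+1)}-z^{(t)})/\sigma_t$. The stage has total length $\bar\sigma=(k\ell)^{C_1}\rho^5/\eps$. Until Step~4 we use only $\bar\sigma\le\rho^{5.5}/\eps$. Put
\[
\err=e^{-\alpha/(k-1)}+e^{-X}+e^{-|Y|}.
\]
We argue by induction on $T\in(T_1,T_2]$, with sums running over $T_1\le t<T$.
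\begin{center}
\textbf{Induction Hypothesis II:} for all $t\in[T_1,T)$,\\[2pt]
$\alpha/k\ge0.48\ln\rho$, \quad $X\ge0.15\ln\rho$, \quad $|w_0|\le0.01\ln\rho$, \quad $\alpha,|w_d|,|w_u|\le\rho^{0.01}$.
\end{center}
These conditions hold at $T_1$ by Lemma~\ref{lm:stage1}. Under them, the policy with ideal logits \eqref{eq:ideal} takes a DFS action with probability at least $1-K\rho^{-0.15}$ at every state other than an exhausted node.

\paragraph{Step 1: passing to the ideal logits.} Run the agent on the perfect depth-2 tree with every leaf labelled $\times$. A trajectory $\zeta$ has $O(k^2)$ steps. Let $p(\zeta)$ be its probability and $r(\zeta)$ the fraction of leaves it visits. The goal is uniform and is invisible until reached, so $J=\sum_\zeta r(\zeta)p(\zeta)$. Define $p^\circ$ and $J^\circ$ in the same way from the ideal logits. Here $\nabla$ is the gradient in $(\alpha,w)$.

The attention estimate before \eqref{eq:ideal} used only Lemma~\ref{lm:stage1}. With the hypothesis, it shows that $|\ln p-\ln p^\circ|$ and $\|\nabla\ln p-\nabla\ln p^\circ\|_\infty$ are at most $\rho^{-0.88}$. Since $\|\nabla\ln p\|_\infty\le K$,
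\[
\|\nabla p(\zeta)-\nabla p^\circ(\zeta)\|_\infty\le K\rho^{-0.88}p^\circ(\zeta).
\]
Call $\zeta$ \emph{typical} if it takes DFS actions away from exhausted nodes, and at each exhausted node goes up if and only if $Y\ge0$. All typical trajectories have the same reward $r^\star$, namely $1$ if $Y\ge0$ and $1/k$ otherwise. The other trajectories have total $p^\circ$-mass at most $K(\err+e^{-X_0}+e^{-Y_0})$. Here $e^{-X_0},e^{-Y_0}\le K\eps\rho^{-4.99}$. Because $\sum_\zeta\nabla p=\sum_\zeta\nabla p^\circ=0$, we may replace $r$ by $r-r^\star$ and obtain
\begin{equation}\label{eq:compare}
\|\nabla J-\nabla J^\circ\|_\infty\le\rho^{-0.8}\err+\eps\rho^{-5.85}.
\end{equation}

\paragraph{Step 2: derivatives of the ideal objective.} Regard $J^\circ$ as a function of five independent variables $\alpha,X,Y,X_0,Y_0$, with partial derivatives $F_\alpha,F_X,F_Y,F_{X_0},F_{Y_0}$. In this step all quantities refer to the ideal policy $\pi$. Let $d(s)$ be the probability of reaching the history $s$. Let $\gV(s)$ and $\gV(s,a)$ be the expected fraction of leaves still to be visited from $s$, the latter when action $a$ is taken. Differentiating the trajectory probabilities gives
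\[
\partial J^\circ=\sum_sd(s)\sum_a\pi(a|s)\big(\gV(s,a)-\gV(s)\big)\,\partial\phi(s,a),\qquad \sum_sd(s)\le K .
\]
In particular,
\begin{align*}
F_\alpha&=\sum_{s\text{ partial}}d(s)\,\pi(\text{repeat}|s)\,\gV(s)/j(s),\\
F_Y,\ F_{Y_0}&=\sum_sd(s)\,\pi(\up|s)\big(1-\pi(\up|s)\big)\gV(s,\up),\\
F_X,\ F_{X_0}&=\sum_sd(s)\,\pi(\up|s)\big(\gV(s)-\gV(s,\up)\big).
\end{align*}
Here $j(s)$ is the number of tried children. The sums for $F_Y,F_{Y_0},F_X,F_{X_0}$ run over exhausted nodes, leaves, partial nodes and new internal nodes, respectively.

With probability at least $1/2$, the agent explores its first subtree completely. The terms of $F_\alpha,F_Y,F_{Y_0}$ are nonnegative, and the histories in that subtree give matching lower bounds. For $F_Y$ we use that a second subtree exists. Thus
\begin{equation}\label{eq:F1}
F_\alpha\asymp e^{-\alpha/(k-1)},\qquad F_Y\asymp e^{-|Y|},\qquad F_{Y_0}\asymp e^{-Y_0}.
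\end{equation}

The terms of $F_{X_0}$ are nonnegative as well. Let $p_0$ be the probability of going up at a new internal node. Given that the first action in a subtree is down, let $b$ be the expected reward collected there and $\vartheta$ the probability of returning to the root. The value $\gV_j$ at the root after $j$ tried children satisfies $\gV_k=0$ and
\[
\gV_j\le(1-p_0)(b+\vartheta\gV_{j+1})+p_0\gV_{j+1}.
\]
Backward induction gives $(1-\vartheta)\gV_j\le b$. Hence $b+\vartheta\gV_{j+1}\ge\gV_{j+1}$, so skipping a subtree never helps. The initial state contributes $p_0J^\circ$, and $J^\circ\ge1/K$. Therefore
\begin{equation}\label{eq:F2}
F_{X_0}\asymp e^{-X_0}.
\end{equation}

Finally, $|F_X|\le Ke^{-X}$. Suppose first that $Y\ge0.15\ln\rho$. Then from any state the agent visits all leaves that are still reachable, with probability at least $1-K\rho^{-0.15}$. Going up at a partial node forfeits at least one of them. So $\gV(s)-\gV(s,\up)\ge1/(2k^2)$ there, and $F_X\asymp e^{-X}$.

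If instead $Y<0.15\ln\rho$, then $X+Y\ge0.48\ln\rho$ gives $X-|Y|\ge0.18\ln\rho$. In this case we redefine $F_X:=e^{-X}$, which changes it by at most $K\rho^{-0.18}\err$. From now on, $F_X\asymp e^{-X}$ in both cases.

\paragraph{Step 3: closing the induction.} The chain rule gives $\partial_\alpha=F_\alpha+F_X/k$, $\partial_{w_d}=F_X-F_Y$ and $\partial_{w_0}=F_{X_0}-F_{Y_0}$, up to the errors just described. By Lemma~\ref{lm:grad},
\begin{equation}\label{eq:dyn}
\dot\alpha=\frac{F_\alpha+F_X/k}{k-1},\qquad \dot Y=\frac{F_Y-F_X}{k^2},\qquad \dot X=\frac{\dot\alpha}k-\dot Y,\qquad \dot w_0=\frac{F_{X_0}-F_{Y_0}}k,\qquad \dot w_u=0 .
\end{equation}
By \eqref{eq:compare}, accuracy and the redefinition of $F_X$, each equation has error at most $\rho^{-0.1}\err+\eps\rho^{-5.8}$.

Let $\Gamma=\sum\sigma_t\err$. The accumulated error in each equation is at most $\rho^{-0.1}\Gamma+\rho^{-0.3}$. The drift of $2\alpha+Y$ in \eqref{eq:dyn} is at least $(F_\alpha+F_X+F_Y)/k^2\ge\err/K$. Summing, and absorbing the error proportional to $\Gamma$, we get
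\begin{equation}\label{eq:Gamma}
\Gamma\le K\Big(1+\big|(2\alpha+Y)^{(T)}-(2\alpha+Y)^{(T_1)}\big|\Big)\le K\rho^{0.01}.
\end{equation}
So the accumulated errors are at most $1$, and Lemma~\ref{lm:barrier} applies. On $[T_1,T]$ we obtain the following.
\begin{itemize}
\item The sequence $\alpha$ is almost increasing, so $\alpha/k\ge0.49\ln\rho-1$. Also $|w_u|\le2$.
\item If $X<0.2\ln\rho$, then $Y>0.28\ln\rho$ and $F_Y\le F_X$. Since $X^{(T_1)}\ge q_0-1$, we get $X\ge0.2\ln\rho-4$.
\item If $Y\le0$, then $X-|Y|=\alpha/k$ and $F_X\le F_Y$. Hence $Y\ge Y^{(T_1)}-4\ge-q_0-5$.
\item The steps with $Y>7\ell$ raise $Y$ by at most $K\bar\sigma e^{-7\ell}\le1$, apart from errors. Hence $Y\le8\ell$.
\item If $\alpha>15k\ell$, then $X\ge7\ell$ and $F_\alpha+F_X\le Ke^{-7\ell}$. In the same way, $\alpha\le K$.
\item By \eqref{eq:F1}, \eqref{eq:F2} and $e^{q_0}\asymp e^{q_\times}$, we have $F_{X_0}/F_{Y_0}\asymp e^{-2w_0}$. Hence $|w_0|\le\ln K$.
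\end{itemize}
These bounds and \eqref{eq:K} give the hypothesis at $T$. They therefore hold throughout the stage, and the first inequality of \eqref{eq:Gamma} now gives $\Gamma\le K$ for $T=T_2$.

\paragraph{Step 4: the last iterate.} Since $\Gamma\le K$, some time $t^\star$ has $\err\le e^{-m}$, where $m=\ln(\bar\sigma/K)$. Recall that $e^{q_0}\le K\rho^5/\eps$. We now fix $C_1$ so large that $m>q_0+5$. At $t^\star$ we have $X\ge m$ and $|Y|\ge m$. Since $Y\ge-q_0-5$, this forces $Y\ge m$.

From then on $X+Y=\alpha/k\ge2m-1$. Take $K'$ of the same form as $K$ and large enough. If $X<m-\ln K'$, then $Y-X\ge2\ln K'-1$, so $F_Y\le F_X$ and the drift of $X$ is nonnegative. If $Y<m-\ln K'$, then likewise $F_X\le F_Y$, the case $Y\le0$ having been treated above. Lemma~\ref{lm:barrier} gives $X,Y\ge m-\ln K'-4\ge\ln(\rho^4/\eps)$ at $T_2$. The same lower bound holds for $X_0$ and $Y_0$, because $|w_0|\le\ln K$.

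By \eqref{eq:dyn}, the total variations of $\alpha,w_d,w_u$ are at most $K\Gamma+1\le K$. That of $w_0$ is at most $K\bar\sigma\eps\rho^{-5}+1\le K$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The iterates are symmetric by Lemma~\ref{lm:grad}, and stage (ii) does not change $\beta,\gamma,q_0,q_\times$. We first show that no choice of $P$ can compensate for nearly uniform attention. Put $\bar q=\max\{|q_0|,|q_\times|\}+\ln k$.

\begin{lm}\label{lm:obstruction}
Let $k\ge3$ and let $\theta$ be symmetric with $|\beta|,|\gamma|\le1$. If $\pi_\theta$ has the success property in Theorem~\ref{thm:lower}, then $k\bar q\,|\beta|\ge1/40$.
\end{lm}

\begin{proof}
On a depth-1 tree, the success probability is at most $1-\frac1k+\frac1k(1-\lambda_{k-1})\pi_{k-1}$. Hence $1-\lambda_{k-1}\ge3/4$ and $\pi_{k-1}\ge3/4$. The latter forces $\alpha\ge0$.

Let $\Phi$ be the depth-2 tree in which child $1$ is the only internal child of the root, and the goal is its own child $1$. By symmetry, the agent enters this internal node with its $j$-th root action with probability at most $1/k$. So for every $j\in[k]$, it must then go down with probability at least $3/4$.

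When a child of the root is entered with the $j$-th root action, head~1 does not see its label. The largest contribution of head~1 to any $g_i$ is $\chi_jm_j$, where
\[
m_j=e^\gamma w_0+j(w_d+\alpha/k)+(j-1)w_u-\alpha\mathbf 1\{j=k\}.
\]
Going down with probability at least $1/2$ requires $\max_ig_i\ge-\ln k$. Going up with probability at least $1/2$ requires $\max_ig_i\le0$. Since $1/\chi_j\le3k$, we get $m_{k-2},m_k\ge-3k\bar q$ and $m_{k-1}\le3k\bar q$. Therefore
\[
\alpha=2m_{k-1}-m_{k-2}-m_k\le12k\bar q .
\]

Suppose that $k\bar q|\beta|<1/40$. Then $\alpha|e^\beta-1|\le2\alpha|\beta|<\ln2$. Condition on entering the internal child of $\Phi$ while some action $i\ne1$ is still unused at the root. As long as neither $1$ nor $i$ has been tried at this node, $g_i\ge g_1$. So action $1$ is tried before $i$ with probability at most $1/2$.

Once $i$ has been tried there, its unnormalized attention is $e^\beta$, while that of action $1$ is $1$. Thus $|g_1-g_i|\le\ln2$. The agent then chooses $1$ before illegally repeating $i$ with probability at most $2/3$. The conditional success probability is at most $\frac12+\frac12\cdot\frac23=\frac56$.

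The agent enters with no unused action with probability at most $1/k$. Hence $R(\pi_\theta;\Phi)\le\frac56+\frac1{6k}\le\frac89<1-\frac1{4k}$, a contradiction.
\end{proof}

It remains to show that $\beta$ and $\gamma$ move slowly. Let $T$ be the first time with $\max\{|\beta|,|\gamma|\}>1$, or $T_1$ if there is none. Write $\omega=(A_P,A_Q)$ and
\[
M_t=\sum_jW_j^\star(1-\pi_j+\lambda_j).
\]
In a depth-1 tree without a goal, root state $j$ and leaf state $j$ are each reached with probability at least $W_j^\star$. Errors at different states are disjoint events, so $M_t\le1$.

At each state, the gradient of the corresponding logarithm in \eqref{eq:W} is
\begin{equation}\label{eq:score}
\sum_{a\text{ not DFS}}\pi_\theta(a)\,\nabla\big(\phi(a^\star)-\phi(a)\big),
\end{equation}
where $a^\star$ is a DFS action and $\nabla$ is taken within the symmetric space. With Lemma~\ref{lm:grad}, this gives
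\begin{equation}\label{eq:slow}
\|\nabla_\omega J\|_2\le2M_t,\qquad |\beta^{(T)}|+|\gamma^{(T)}|=O\Big(\frac1N\sum_{t<T}\eta_tM_t\|\omega^{(t)}\|_\infty\Big).
\end{equation}

Let $\omega^\star$ be the symmetric point with $\alpha=8k$, $w_d=-8$, $w_0=w_u=0$, $q_0=4k-2$ and $q_\times=4k$. Its first head contributes $-8kx_i$ to $g_i$. For $t<T$ we have $r_j\ge1/(8k)$. Also $\kappa_0,\kappa_\times\ge0$ by Step~1 of Appendix~\ref{app:stage1}, so $y_{\times,j}\le\frac{k-1}{2k-1}$ and $\bar y\le\frac12$. Hence, with the attention of any time $t<T$, $\omega^\star$ prefers DFS actions by a logit gap of at least $1$ at all root and leaf states. Moreover $\|\omega^\star\|_2^2=O(k^3)$ and $\|\omega^\star\|_1=O(k^2)$.

\paragraph{Part (a).} For symmetric $\omega$, let $\gL_t(\omega)=-\sum_jW_j^\star\ln(\pi_j(1-\lambda_j))$, with the weights and the attention frozen at time $t$. Since $\pi_j$ is $k-j$ times a single softmax probability, $\gL_t$ is convex. It satisfies $\nabla\gL_t(\omega^{(t)})=-\nabla_\omega J$ and $M_t^2\le M_t\le\gL_t(\omega^{(t)})$.

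Put $\Lambda=\ln(e+\eta T_1)$. Then $\gL_t(\Lambda\omega^\star)\le2k^2e^{-\Lambda}$. Convexity, \eqref{eq:slow} and $\eta\le1/4$ give
\[
\|\omega^{(t+1)}-\Lambda\omega^\star\|_2^2\le\|\omega^{(t)}-\Lambda\omega^\star\|_2^2-\eta\gL_t(\omega^{(t)})+4\eta k^2e^{-\Lambda}.
\]
Summing yields $\|\omega^{(t)}\|_2=O(k^{3/2}\Lambda)$ for $t\le T$, and $\eta\sum_{t<T}M_t=O(k^3\Lambda^2)$. By \eqref{eq:slow}, at time $T$,
\[
|\beta|+|\gamma|=O(k^{9/2}\Lambda^3/N),\qquad k\bar q|\beta|=O(k^7\Lambda^4/N).
\]
If $k^7\Lambda^4/N$ were below a small absolute constant, then $T=T_1$ and Lemma~\ref{lm:obstruction} would be violated. This proves (a).

\paragraph{Part (b).} By \eqref{eq:score}, $\langle\nabla_\omega J,\omega^\star\rangle\ge M_t$. Each step changes each entry by at most $1$, so $\eta_tM_t\le\|\omega^\star\|_1=O(k^2)$ and $\|\omega^{(t)}\|_\infty\le t$. At time $T$ we therefore have $|\beta|+|\gamma|=O(k^2T_1^2/N)$ and $k\bar q|\beta|=O(k^4(1+T_1)^3/N)$. We conclude as in (a). \qed

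\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We use Hoeffding's inequality \cite{hoeffding}: the mean of $n$ independent variables in $[-b,b]$ differs from its expectation by more than $u$ with probability at most $2e^{-nu^2/(2b^2)}$.

\paragraph{Part (a).} Augmentation is the orthogonal projection of the estimate onto the symmetric space. It keeps the iterates symmetric and does not change the components $\partial_z$.

In stage (i), a failed episode contributes zero. An episode that succeeds after $m$ wrong leaves has log-likelihood $\sum_{j\le m}\ln(\pi_j(1-\lambda_j))$ plus a constant. So the estimate has exactly the form \eqref{eq:W}, where $W_j$ is the fraction of episodes that succeed after at least $j$ wrong leaves. This fraction has mean $W_j^\star$. In stage (ii), each of the four components is an unbiased average of variables bounded by $O(k^2)$.

Given the past, an estimate is therefore inaccurate with probability at most
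\[
(2k+8)\exp(-n\eps^2\rho^{-12}/K)\le\delta/\overline T .
\]
Consider the run in which the first inaccurate estimate and all later ones are replaced by exact gradients. It satisfies Theorem~\ref{thm:formal}, and so has at most $\overline T$ iterations. By a union bound, it agrees with the actual run with probability at least $1-\delta$.

\paragraph{Part (b).} The exact run has $T_2\le K$ steps, all its entries are at most $K$, and its rates \eqref{eq:rates} are at most $\rho^{12}/\eps$. Within sup-distance $1$ of its iterates, the log-likelihood of a training episode depends on at most $K$ entries and has first and second derivatives at most $K$. So $\nabla J$ is $K$-Lipschitz in the sup norm there, and single-episode estimates are bounded by $K$.

Let $D_t$ be the sup-distance between the induced matrices of the sampled and exact runs. Put $u=(\rho/\eps)^{-13T_2-1}$, so that $u\ge e^{-K}$. If $D_t\le1$ and every entry of the estimate is within $u$ of its mean, then
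\[
D_{t+1}+u\le D_t+u+(\rho^{12}/\eps)(KD_t+u)\le(\rho/\eps)^{13}(D_t+u).
\]
Apply Hoeffding's inequality to the $O(N^2)$ entries at each of the $T_2$ steps. For large $C_3$, this gives $D_{T_2}\le1/\rho$ with probability at least $1-\delta$.

The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By \eqref{eq:model}, every logit at every state of every tree is therefore within $K/\rho\le1/2$ of its value in the exact run. The gap of Theorem~\ref{thm:formal} shrinks by at most $1$. It remains positive, and the failure probability is at most $2Nke^2\eps\rho^{-4}\le\eps$. \qed

\end{document}
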